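\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\aff}{aff}

\title{Strongly Log-Concave Distributions Can Be\\ Nearly Singular to Every Log-Submodular One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the largest total variation distance from a strongly log-concave distribution on $n$ elements to the class of log-submodular distributions is $1-\Theta(\sqrt{(\log n)/n})$.
We also find the optimal rates for the Hellinger affinity and for both Kullback--Leibler divergences.
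\end{abstract}

\section{Introduction}
Let $V$ be a set of $n$ elements. A probability distribution $p$ on the subsets of $V$ is encoded by the polynomial
\begin{align*}
g_p(x)=\sum_{S\subseteq V}p(S)x^S,\qquad x^S=\prod_{i\in S}x_i .
\end{align*}
For $R\subseteq V$ we write $\partial^R=\prod_{i\in R}\partial_{x_i}$, and we shorten $R\cup\{i\}$ to $R+i$.

\begin{definition}[\citealp{gurvits}]
A polynomial with nonnegative coefficients is strongly log-concave (SLC) if each of its partial derivatives, of any order $k\ge0$, is either zero or log-concave on the positive orthant. A distribution $p$ is SLC if $g_p$ is.
\end{definition}

\begin{definition}
A function $q:2^V\to\R_{\ge0}$ is log-submodular if
\begin{align*}
q(S\cup T)\,q(S\cap T)\le q(S)\,q(T)\qquad\text{for all } S,T\subseteq V.
\end{align*}
\end{definition}

\citet{robinson} conjectured that SLC distributions are log-submodular, and \citet{gotovos} refuted this with an example on three elements.
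That example is within total variation distance $3/77$ of a log-submodular distribution, namely the uniform one on its support, so it leaves room for an approximate form of the conjecture.
We show that the distance can tend to $1$, and we determine how fast.

\begin{theorem}\label{thm:main}
Let $p$ range over the SLC distributions and $q$ over the log-submodular distributions on $n$ elements. As $n\to\infty$,
\begin{align*}
\sup_p\,\inf_q\,\dtv(p,q)=1-\Theta\Big(\sqrt{\tfrac{\log n}{n}}\Big).
\end{align*}
\end{theorem}

Independent copies of any one counterexample also reach distance $1$ in the limit, but never at the optimal rate.

\begin{theorem}\label{thm:power}
Let $\pi$ be a fixed SLC distribution that is not log-submodular. As $m\to\infty$, with $q$ ranging over log-submodular distributions,
\begin{align*}
\inf_q\,\dtv(\pi^{\otimes m},q)=1-\Theta\Big(\frac{\log m}{\sqrt m}\Big),
\end{align*}
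where the implied constants depend on $\pi$.
\end{theorem}

We write $D$ for the Kullback--Leibler divergence, with natural logarithms, and put
\begin{align*}
\|q\|=\sum_S q(S),\qquad \ov(p,q)=\sum_S\min\{p(S),q(S)\},\qquad \aff(p,q)=\sum_S\sqrt{p(S)q(S)} .
\end{align*}
For distributions, the overlap $\ov$ equals $1-\dtv$, and $\aff$ is the Hellinger affinity.

\begin{theorem}\label{thm:other}
With $p$ and $q$ ranging as in Theorem~\ref{thm:main},
\begin{enumerate}
\item[(a)] $\inf_p\sup_q\aff(p,q)=\Theta(n^{-1/4})$;
\item[(b)] $\sup_p\inf_q D(q\,\|\,p)=\frac12\log n+O(1)$;
\item[(c)] $\sup_p\inf_q D(p\,\|\,q)=\Theta(n)$;
\item[(d)] for fixed $\eta\in(0,1)$, a mixture of log-submodular distributions within total variation distance $\eta$ of $p$ needs $\Theta(\sqrt n)$ components in the worst case.
\end{enumerate}
\end{theorem}

The earlier quantitative results on this question that we know of concern individual coefficients.
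\citet{branden} proved a Rayleigh inequality with a factor of at most $2$ for homogeneous SLC polynomials.
\citet{robinson} derived a weak form of log-submodularity from their work, and \citet{huxiao} iterated the inequality to higher derivatives.
For homogeneous SLC polynomials in three variables, \citet{bathija} and \citet{chen} expressed the best constant in any multiplicative coefficient inequality as the value of a minimization problem.
Large coefficient ratios alone do not give a large statistical distance, because $q$ may ignore the sets on which they occur.
\citet{gatmiry} bounded the distance from random perturbations of the uniform distribution to the log-submodular class below by a constant, with no SLC requirement.

\section{Amplification}
Let $\pi$ be a distribution on the subsets of a finite set $W$, and let $p=\pi^{\otimes m}$.
The ground set of $p$ consists of $m$ copies of $W$, and we view a subset $X$ of it as a sequence of blocks $X_1,\dots,X_m\subseteq W$.
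If $\pi$ is SLC then so is $p$, because every derivative of $g_p$ is a product of derivatives of $g_\pi$.

Suppose that we are given sets $s_\lambda,t_\lambda\subseteq W$ for $\lambda=1,\dots,L$, and put $a_\lambda=s_\lambda\cap t_\lambda$ and $b_\lambda=s_\lambda\cup t_\lambda$.
We assume that the $2L$ sets $a_\lambda,b_\lambda$ are distinct, and that neither $\pi(a_\lambda)$ nor $\pi(b_\lambda)$ depends on $\lambda$.
The sets $s_\lambda,t_\lambda$ may repeat.
For each letter $w\in\{a,b,s,t\}$, let $\pi_w=\sum_\lambda\pi(w_\lambda)$.

\begin{proposition}\label{prop:amp}
Suppose that $\pi_a,\pi_b\ge\mu$ and $0<\varepsilon\le\mu/2$. Put
\begin{align*}
\rho=\sqrt{\frac{(\pi_s+3\varepsilon)(\pi_t+3\varepsilon)}{(\pi_a-\varepsilon)(\pi_b-\varepsilon)}},\qquad \zeta=\frac{L^4}{\varepsilon^2m},
\end{align*}
and suppose that $\rho<1$. Then every log-submodular $q$ with $\|q\|\le1$ satisfies
\begin{align}
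\ov(p,q)&\le\frac{C}{\sqrt m}\Big(\frac{\log m}{\log(1/\rho)}+\frac1{1-\rho}\Big)+\zeta,\label{eq:ov}\\
\aff(p,q)&\le\frac{C}{m^{1/4}\sqrt{1-\rho}}+\sqrt\zeta,\label{eq:aff}
\end{align}
where $C$ depends only on $\mu$.
\end{proposition}

\begin{proof}
For $w\in\{a,b,s,t\}$, let $\nu_w(X)$ be the number of pairs $(i,\lambda)$ with $X_i=w_\lambda$.
Under $p$ it has mean $\pi_wm$ and variance at most $mL^2/4$.
Call $X$ typical if $|\nu_w(X)-\pi_wm|\le\varepsilon m/L$ for all four letters.
By Chebyshev's inequality, the atypical sets have total probability at most $\zeta$.

Write $A\prec_kB$ if $B$ is obtained by choosing $k$ blocks of $A$, each equal to some $a_\lambda$, and replacing each by the corresponding $b_\lambda$.
Let $0\le u\le q$ be a function that vanishes on atypical sets, and define
\begin{align*}
\Sigma_k=\sum_{A\prec_kB}\sqrt{\frac{u(A)}{\binom{\nu_a(A)}k}\cdot\frac{u(B)}{\binom{\nu_b(B)}k}}\qquad(k\ge0).
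\end{align*}

We first show that
\begin{align}
\Sigma_k\le\min\{\|u\|,\rho^k\}.\label{eq:upper}
\end{align}
Each $A$ occurs in $\binom{\nu_a(A)}k$ terms and each $B$ in $\binom{\nu_b(B)}k$ terms, so $\Sigma_k\le\|u\|$ by Cauchy--Schwarz.
For the other bound, take typical sets $A\prec_kB$.
Form $S$ and $T$ from $A$ by replacing the $k$ chosen blocks by the corresponding $s_\lambda$ and $t_\lambda$, respectively.
Then $S\cap T=A$ and $S\cup T=B$, so
\begin{align*}
u(A)u(B)\le q(A)q(B)\le q(S)q(T).
\end{align*}
Typicality gives $k=\nu_b(B)-\nu_b(A)\le2\varepsilon m/L$, and therefore
\begin{align*}
\nu_s(S)&\le\nu_s(A)+kL\le(\pi_s+3\varepsilon)m, & \nu_a(A)-k&=\nu_a(B)\ge(\pi_a-\varepsilon)m,\\
\nu_t(T)&\le\nu_t(A)+kL\le(\pi_t+3\varepsilon)m, & \nu_b(B)-k&=\nu_b(A)\ge(\pi_b-\varepsilon)m.
\end{align*}
Since $(\nu-k)^k\le k!\binom\nu k\le\nu^k$ for $\nu\ge k$, it follows that
\begin{align*}
\Sigma_k\le\rho^k\sum_{\substack{A\prec_kB\\ A,B\text{ typical}}}\sqrt{\frac{q(S)}{\binom{\nu_s(S)}k}\cdot\frac{q(T)}{\binom{\nu_t(T)}k}} .
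\end{align*}
The pair $(A,B)$ is determined by $S$ together with $k$ of the pairs $(i,\lambda)$ counted by $\nu_s(S)$.
Thus each $S$ occurs at most $\binom{\nu_s(S)}k$ times, and likewise each $T$ occurs at most $\binom{\nu_t(T)}k$ times.
By Cauchy--Schwarz the last sum is at most $\|q\|\le1$, which proves \eqref{eq:upper}.

Next we bound $\sum_k\Sigma_k$ from below, using random chains as in the proof of Sperner's theorem by \citet{lubell}.
Partition the sets $X$ into classes by allowing any block to switch between $a_\lambda$ and $b_\lambda$.
A class $F$ is a Boolean cube of dimension $M=\nu_a+\nu_b$, with levels $F_j=\{X\in F:\nu_b(X)=j\}$.
For $X\in F_j$ we have $p(X)=p(F)\,\theta^j(1-\theta)^{M-j}$, where $\theta=\pi_b/(\pi_a+\pi_b)\in[\mu,1-\mu]$.
If $F$ contains a typical set, then $M\ge\mu m$, so all the binomial probabilities $\binom Mj\theta^j(1-\theta)^{M-j}$ are at most $C_0/\sqrt m$, with $C_0$ depending only on $\mu$.
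Cauchy--Schwarz over the classes now gives
\begin{align*}
\aff(p,u)^2\le\frac{C_0}{\sqrt m}\sum_F\Phi(F)^2,\qquad\text{where}\quad \Phi(F)=\sum_{j=0}^M\sum_{X\in F_j}\sqrt{u(X)\Big/\tbinom Mj}.
\end{align*}
Let $X^0\prec_1\dots\prec_1X^M$ be a uniformly random maximal chain in $F$.
Then $\Phi(F)$ is the expectation of $\sum_j\sqrt{\binom Mju(X^j)}$, and so
\begin{align*}
\Phi(F)^2\le2\sum_{i\le j}\E\sqrt{\tbinom Mi\tbinom Mj\,u(X^i)u(X^j)} .
\end{align*}
For $j=i+k$, the pair $(X^i,X^j)$ is uniform among the pairs $A\prec_kB$ with $A\in F_i$.
Their number is $\binom Mi\binom{M-i}k=\binom Mj\binom jk$, which is also the geometric mean of these two expressions.
As $M-i=\nu_a(A)$ and $j=\nu_b(B)$, the expectation above is exactly the part of $\Sigma_k$ with $A\in F_i$.
Summing over $F$ and using \eqref{eq:upper}, we obtain
\begin{align}
\aff(p,u)^2\le\frac{2C_0}{\sqrt m}\sum_{k\ge0}\min\{\|u\|,\rho^k\}.\label{eq:key}
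\end{align}

To prove \eqref{eq:aff}, take $u=q$ on the typical sets. The sum in \eqref{eq:key} is at most $1/(1-\rho)$, and the atypical sets contribute at most $\sqrt\zeta$ to $\aff(p,q)$.

To prove \eqref{eq:ov}, take $u=\min\{p,q\}$ on the typical sets and put $\delta=\|u\|$.
Then $\ov(p,q)\le\delta+\zeta$ and $\delta\le\aff(p,u)$.
We may assume that $\delta\ge1/m$.
For $k_0=\lceil\log m/\log(1/\rho)\rceil$ we have $\rho^{k_0}\le\delta$, so the sum in \eqref{eq:key} is at most $\delta\,(k_0+1/(1-\rho))$.
Dividing by $\delta$ completes the proof.
\end{proof}

To reach a prescribed number $n$ of elements, we pad $p$ with elements that are never selected.
This preserves strong log-concavity.
It also preserves \eqref{eq:ov} and \eqref{eq:aff}, since the restriction of $q$ to subsets of the original ground set is log-submodular with mass at most $1$.

\section{Counterexample}
We apply Proposition~\ref{prop:amp} to blocks of size $N=\Theta(\log n)$, with $\mu$ constant and $\rho$ exponentially small in $N$.
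The block distribution will be uniform except for deep wells around a sparse family of sets.
Throughout this section, $r$ is a sufficiently large integer, $|W|=N=r^2$, and the distance between two subsets of $W$ is the size of their symmetric difference.
We begin by placing the wells.

\begin{lemma}\label{lem:code}
There is an absolute constant $\mu>0$ for which one can find a family $\mathcal Z\subseteq2^W$ with pairwise distances greater than $2r$, and $L\ge\mu2^N$ chains $a_\lambda\subset s_\lambda\subset b_\lambda$ with $s_\lambda\in\mathcal Z$, such that the $2L$ sets $a_\lambda,b_\lambda$ are distinct and at distance greater than $2r$ from $\mathcal Z$.
\end{lemma}

\begin{proof}
Call $z\subseteq W$ central if $\big||z|-N/2\big|\le r$. By Chebyshev's inequality there are at least $\frac34 2^N$ central sets.
The lower and upper shadows of $z$ consist of the sets obtained by deleting, respectively adding, exactly $3r$ elements.
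Each shadow of a central set has at least $((N/2-r)/(3r))^{3r}\ge(r/7)^{3r}$ members.
By Stirling's formula, the ratio of any two coefficients $\binom Nj$ with $|j-N/2|\le4r$ is at most an absolute constant $K$.

We build $\mathcal Z$ greedily, together with a family $\mathcal U$ of used sets. Both are initially empty.
While $|\mathcal U|\le2^N/(16K)$, choose a central $z$ at distance greater than $2r$ from $\mathcal Z$, with at least half of each shadow unused.
Match $\lceil\frac12(r/7)^{3r}\rceil$ unused sets $a$ of its lower shadow with equally many unused sets $b$ of its upper shadow.
Record the chains $a\subset z\subset b$, add these sets $a,b$ to $\mathcal U$, and add $z$ to $\mathcal Z$.

We check that $z$ can always be chosen.
At all times $|\mathcal Z|\le|\mathcal U|(r/7)^{-3r}\le2^N(r/7)^{-3r}$, and a ball of radius $2r$ has at most $(eN/(2r))^{2r}\le(2r)^{2r}$ members.
Hence only $o(2^N)$ sets lie within distance $2r$ of $\mathcal Z$, as $r\to\infty$.
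The used fraction of the lower shadow, averaged over all $z$ of size $j$, equals the density of $\mathcal U$ among the sets of size $j-3r$.
The sum of these fractions over all central $z$ is therefore at most $K|\mathcal U|$, and the same holds for upper shadows.
So at most $4K|\mathcal U|\le2^N/4$ central sets have a shadow that is more than half used, and a suitable $z$ exists.

The process ends with more than $2^N/(32K)$ chains.
Discard the $o(2^N)$ chains for which $a$ or $b$ is within distance $2r$ of $\mathcal Z$, and take $\mu=1/(64K)$.
\end{proof}

The shape of a well is given by the following functions of $\xi\in\R^2$:
\begin{align*}
y(\xi)=(1-\xi_1)^2+(1-\xi_2)^2-\tfrac32,\qquad \psi(\xi)=\max\{y(\xi),0\}^6 .
\end{align*}
Let $\gamma\in(0,1]$ be the absolute constant chosen in the proof of Proposition~\ref{prop:slc} below.
We define $\pi=\omega/\|\omega\|$, where for $X\subseteq W$,
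\begin{align}
\omega(X)=
\begin{cases}
\exp\Big(-\gamma r^2\,\psi\Big(\dfrac{|X\setminus z|}r,\dfrac{|z\setminus X|}r\Big)\Big)&\text{if $X$ is within distance $r$ of $z\in\mathcal Z$},\\[0.7em]
1&\text{if there is no such $z$}.
\end{cases}\label{eq:block}
\end{align}
There is at most one such $z$.
On $[0,1]^2$ we have $y(\xi)\le\frac12-\xi_1-\xi_2$, so $\omega(X)=1$ unless $X$ is within distance $r/2$ of $\mathcal Z$.
Moreover $0<\omega\le1$, and $\omega(z)=e^{-\gamma N/64}$ for $z\in\mathcal Z$.

For large $n$, take $r=\lfloor\frac13\sqrt{\log n}\rfloor$ and $m=\lfloor n/N\rfloor$.
Our counterexample $p_n$ is $\pi^{\otimes m}$, padded to $n$ elements.

\begin{proposition}\label{prop:far}
Every log-submodular distribution $q$ satisfies $\ov(p_n,q)=O(\sqrt{(\log n)/n})$, with an absolute implied constant.
\end{proposition}

\begin{proof}
Use the chains of Lemma~\ref{lem:code} and put $t_\lambda=a_\lambda\cup(b_\lambda\setminus s_\lambda)$, so that $s_\lambda\cap t_\lambda=a_\lambda$ and $s_\lambda\cup t_\lambda=b_\lambda$.
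Let $\varepsilon=e^{-\gamma N/64}$, which is at most $\mu/2$ for large $n$.
Since $\omega(a_\lambda)=\omega(b_\lambda)=1$, $\omega(s_\lambda)=\varepsilon$ and $\omega(t_\lambda)\le1$, we have
\begin{align*}
\mu\le\pi_a=\pi_b\le1,\qquad \pi_s\le\varepsilon,\qquad \pi_t\le1 .
\end{align*}
Thus $\rho^2\le64\varepsilon/\mu^2$ in Proposition~\ref{prop:amp}, and $\log(1/\rho)=\Omega(N)=\Omega(\log n)$.
Also, $L\le2^N$ and $N\le\frac19\log n$ give $\zeta\le e^{3N}/m\le n^{1/3}/m=o(m^{-1/2})$.
Now \eqref{eq:ov} shows that $\ov(p_n,q)=O(m^{-1/2})$, as claimed.
\end{proof}

To verify strong log-concavity we use a local criterion. It follows from the work of \citet{branden}, through the scaled homogenization of \citet{robinson}.

\begin{lemma}\label{lem:local}
Let $\pi$ be a distribution that is positive on all subsets of a finite set $W$. For $R\subseteq W$, let $Q^R$ be the matrix indexed by $W\setminus R$ with
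\begin{align*}
Q^R_{ii}=1,\qquad Q^R_{ij}=1-\frac{\pi(R)\,\pi(R+i+j)}{\pi(R+i)\,\pi(R+j)}\quad(i\ne j).
\end{align*}
If every $Q^R$ is positive semidefinite, then $\pi$ is SLC.
\end{lemma}

\begin{proof}
By Theorems 2.25 and 2.30 of \citet{branden}, a homogeneous polynomial of degree $d\ge2$ with nonnegative coefficients is SLC if its support is M-convex and the Hessian of each of its derivatives of order $d-2$ has at most one positive eigenvalue.
For $d\ge|W|+2$, consider
\begin{align*}
f_d(x_0,x)=\sum_{S\subseteq W}\pi(S)\,x^S\frac{x_0^{d-|S|}}{(d-|S|)!}.
\end{align*}
Its support is the set of integer points of a box with coordinate sum $d$, which is M-convex.
Its nonzero derivatives of order $d-2$ are
\begin{align*}
\tfrac12\pi(R)x_0^2+\sum_{i\notin R}\pi(R+i)x_0x_i+\sum_{\substack{i,j\notin R\\ i<j}}\pi(R+i+j)x_ix_j\qquad(R\subseteq W).
\end{align*}
In the Hessian of this form, the Schur complement of the positive entry $\pi(R)$ has entries $-\pi(R+i)\,Q^R_{ij}\,\pi(R+j)/\pi(R)$, so it is negative semidefinite.
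Hence $f_d$ is SLC.
As $d\to\infty$, the SLC polynomials $d!\,d^{-d}f_d(d,x)$ converge coefficientwise to $g_\pi$, and log-concavity of each derivative passes to the limit.
\end{proof}

\begin{proposition}\label{prop:slc}
For a suitable absolute constant $\gamma\in(0,1]$ and all large $n$, the distribution $p_n$ is strongly log-concave.
\end{proposition}

\begin{proof}
It suffices to check the hypothesis of Lemma~\ref{lem:local} for the block distribution $\pi$.
All implied constants below are absolute; in particular, they do not depend on $\gamma\in(0,1]$.

Fix $R\subseteq W$. If none of the sets $R$, $R+i$, $R+i+j$ is within distance $r/2$ of $\mathcal Z$, then $Q^R$ is the identity.
Otherwise all of them are within distance $r/2+4\le r$ of one $z\in\mathcal Z$, and the first case of \eqref{eq:block} applies to all of them.
Put
\begin{align*}
\xi=\tfrac1r\big(|R\setminus z|,\,|z\setminus R|\big)\in[0,1]^2,\qquad Y=\max\{y(\xi),0\}\in[0,\tfrac12].
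\end{align*}
Adding an element $i$ moves $\xi$ by $v_i/r$, where $v_i=(1,0)$ if $i\notin z$ and $v_i=(0,-1)$ if $i\in z$.
For $v,v'\in\{(1,0),(0,-1)\}$, define
\begin{align*}
h(v,v')=\int_0^1\!\!\int_0^1v^\top\,\nabla^2\psi\Big(\xi+\frac{\sigma v+\tau v'}r\Big)\,v'\,d\sigma\,d\tau .
\end{align*}
This is $r^2$ times the second difference of $\psi$ at $\xi$ with steps $v/r$ and $v'/r$.
Hence $Q^R_{ij}=1-e^{-\gamma h(v_i,v_j)}$ for $i\ne j$.

Within Euclidean distance $2/r$ of $\xi$ we have $y\le Y+O(1/r)$.
On this neighborhood, the second derivatives of $\psi$ are therefore $O((Y+1/r)^4)$, and its third derivatives are $O((Y+1/r)^3)$.
The vectors $(1,0)$ and $(0,-1)$ form an orthonormal basis, so we can define a symmetric $2\times2$ matrix $E$ by
\begin{align*}
1-e^{-\gamma h(v,v')}=\gamma\,v^\top\big(\nabla^2\psi(\xi)+E\big)v' .
\end{align*}
Expanding the exponential and using the derivative bounds, we see that the entries of $E$ are $O\big((Y+1/r)^3/r+\gamma(Y+1/r)^8\big)$.
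So for an absolute constant $C_1\ge1$,
\begin{align*}
\|E\|_{\mathrm{op}}\le C_1\big(Y^3/r+\gamma Y^5+r^{-4}\big).
\end{align*}
Choose $\gamma=1/C_1$.
Considering the cases $Y^2\ge C_1/r$ and $Y^2<C_1/r$ shows that $C_1Y^3/r\le Y^5+(C_1/r)^{5/2}$, and thus $\|E\|_{\mathrm{op}}\le2Y^5+O(r^{-5/2})$.
On the other hand, since $\nabla^2y=2I$,
\begin{align*}
\nabla^2\psi(\xi)=30\,Y^4\,\nabla y\,\nabla y^\top+12\,Y^5I\succeq12\,Y^5I .
\end{align*}
Consequently $\nabla^2\psi(\xi)+E\succeq-O(r^{-5/2})\,I$.

Finally, let $x\in\R^{W\setminus R}$ and $w=\sum_ix_iv_i$, so that $|w|^2\le N|x|^2=r^2|x|^2$ in the Euclidean norm.
As $h=O(1)$, we obtain
\begin{align*}
x^\top Q^Rx=\sum_ie^{-\gamma h(v_i,v_i)}x_i^2+\gamma\,w^\top\big(\nabla^2\psi(\xi)+E\big)w\ge\big(e^{-O(1)}-O(r^{-1/2})\big)|x|^2,
\end{align*}
which is nonnegative for large $r$.
\end{proof}

\section{Optimality}
We now show that no SLC distribution does better than $p_n$, up to the constant.
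The first lemma is the non-homogeneous form of the inequalities of \citet{branden} and \citet{huxiao}; we include its short proof.

\begin{lemma}\label{lem:point}
If $p$ is SLC, then for all $S,T\subseteq V$,
\begin{align}
p(S\cup T)\,p(S\cap T)\le2^{|S\setminus T|\,|T\setminus S|}\,p(S)\,p(T).\label{eq:point}
\end{align}
Consequently, $S\mapsto p(S)\,2^{(|S|-k)(k'-|S|)/2}$ is log-submodular for all $k,k'\in\R$.
\end{lemma}

\begin{proof}
We may assume that $p(S\cup T)>0$. Fix $x\in\R^n_{>0}$, so that $G(R)=\partial^Rg_p(x)$ is positive for all $R\subseteq S\cup T$.
For $f=\partial^Rg_p$, log-concavity says that $\nabla f\,\nabla f^\top-f\,\nabla^2f$ is positive semidefinite.
Since $f$ is multi-affine, the principal minor on distinct $i,j\notin R$ gives $|f_if_j-ff_{ij}|\le f_if_j$, where subscripts denote derivatives. Thus
\begin{align*}
\frac{G(R)\,G(R+i+j)}{G(R+i)\,G(R+j)}\le2 .
\end{align*}
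Order the sets $S\setminus T$ and $T\setminus S$.
For each $i\in S\setminus T$ and $j\in T\setminus S$, apply this bound with $R$ consisting of $S\cap T$, the predecessors of $i$ in $S\setminus T$, and the predecessors of $j$ in $T\setminus S$.
The product of the left sides telescopes to $G(S\cup T)G(S\cap T)/(G(S)G(T))$.
Clearing the denominator and letting $x\to0$ gives \eqref{eq:point}.
The last assertion follows from $|S\cup T|^2+|S\cap T|^2-|S|^2-|T|^2=2|S\setminus T||T\setminus S|$.
\end{proof}

A window of width $\ell$ is a family $\mathcal W=\{S\subseteq V:k\le|S|\le k+\ell-1\}$, where $k$ and $\ell$ are integers.

\begin{lemma}\label{lem:window}
If $p$ is SLC, then $|S|$ has variance at most $n$ under $p$. For each integer $1\le\ell\le\sqrt n$, some window $\mathcal W$ of width $\ell$ has $p(\mathcal W)\ge\ell/(8\sqrt n)$.
\end{lemma}

\begin{proof}
Concavity of $\tau\mapsto\log g_p(\tau,\dots,\tau)$ at $\tau=1$ gives $\E\,|S|(|S|-1)\le(\E|S|)^2$, so the variance is at most $\E|S|\le n$.
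With probability at least $3/4$, the size $|S|$ is then within $2\sqrt n$ of its mean.
This event is covered by at most $6\sqrt n/\ell$ windows of width $\ell$.
\end{proof}

We will also use the following observation. If $u\ne0$ is log-submodular and $u\ge p$ on a family $\mathcal G$, then the log-submodular distribution $q=u/\|u\|$ satisfies
\begin{align}
\ov(p,q)\ge p(\mathcal G)\min\{1,1/\|u\|\}.\label{eq:norm}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:far} and~\ref{prop:slc} give the lower bound on the distance.
For the upper bound, let $p$ be any SLC distribution, and take the window $\mathcal W$ of Lemma~\ref{lem:window} with $\ell=\lfloor\sqrt{\log_2n}\rfloor$.
Define
\begin{align*}
u(S)=p(S)\,2^{(|S|-k)(k+\ell-1-|S|)/2}\quad\text{for }S\in\mathcal W,
\end{align*}
and $u=0$ elsewhere.
If $S\cap T$ and $S\cup T$ lie in $\mathcal W$, then so do $S$ and $T$. Hence $u$ is log-submodular by Lemma~\ref{lem:point}.
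On $\mathcal W$ we have $p\le u\le2^{\ell^2/8}p\le n^{1/8}p$, so \eqref{eq:norm} gives
\begin{align*}
\ov(p,u/\|u\|)\ge\min\{p(\mathcal W),n^{-1/8}\}=\Omega\big(\sqrt{(\log n)/n}\big),
\end{align*}
as required.
\end{proof}

\section{Extensions}
\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $p=\pi^{\otimes m}$.
Choose $s,t$ with $\pi(s)\pi(t)<\pi(a)\pi(b)$, where $a=s\cap t$ and $b=s\cup t$. These four sets are necessarily distinct.
Proposition~\ref{prop:amp} applies with $L=1$, $\mu=\min\{\pi(a),\pi(b)\}$, and a small enough constant $\varepsilon$.
Uniformly over log-submodular $q$ with $\|q\|\le1$, it gives
\begin{align}
\ov(p,q)=O\Big(\frac{\log m}{\sqrt m}\Big),\qquad \aff(p,q)=O(m^{-1/4}).\label{eq:power}
\end{align}

It remains to construct a $q$ with overlap of this order.
Let $\Lambda\ge1$ bound the difference between any two values of $\log\pi$ on the support of $\pi$.
For large $m$, put $\ell=\lfloor\log m/(8\Lambda)\rfloor$ and $h=\Lambda\ell$, and let $\mathcal W$ be the window of width $\ell$ given by Lemma~\ref{lem:window}.
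Nested sets in $\mathcal W$ differ in fewer than $\ell$ blocks. Hence
\begin{align}
|\log p(A)-\log p(B)|\le h\qquad\text{if } A,B\in\mathcal W,\ A\subseteq B,\ p(A)p(B)>0.\label{eq:lip}
\end{align}
For $j\in\mathbb Z$, let
\begin{align*}
\mathcal G_j&=\{X\in\mathcal W:e^{jh}\le p(X)<e^{(j+1)h}\},\\
\mathcal H_j&=\{X:A\subseteq X\subseteq B\text{ for some }A,B\in\mathcal G_j\}.
\end{align*}
Then $\mathcal G_j\subseteq\mathcal H_j\subseteq\mathcal W$.
Applying \eqref{eq:point} to $X$ and $A\cup(B\setminus X)$ shows that $p$ is positive on $\mathcal H_j$, so $p\ge e^{(j-1)h}$ there by \eqref{eq:lip}.

Keep only the even indices or only the odd ones, so that the union $\mathcal G$ of the retained $\mathcal G_j$ has $p(\mathcal G)\ge p(\mathcal W)/2$.
Suppose that $i,j$ are retained and that a member of $\mathcal H_i$ is contained in a member of $\mathcal H_j$.
Then a member of $\mathcal G_i$ is contained in a member of $\mathcal G_j$, and \eqref{eq:lip} forces $i=j$.
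In particular the retained $\mathcal H_j$ are disjoint.
Define $u=e^{(j+1)h}$ on each of them, and $u=0$ elsewhere.

If $u(S\cap T)u(S\cup T)>0$, then $S\cap T$ and $S\cup T$ lie in the same $\mathcal H_j$, and so do $S$ and $T$. Thus $u$ is log-submodular.
Since $u\ge p$ on $\mathcal G$ and $\|u\|\le e^{2h}p(\mathcal W)\le m^{1/4}p(\mathcal W)$, inequality \eqref{eq:norm} gives an overlap of at least $\frac12\min\{p(\mathcal W),m^{-1/4}\}=\Omega((\log m)/\sqrt m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
We first approximate an arbitrary SLC distribution $p$.
A distribution supported on sets of a single size is log-submodular, since $q(S\cup T)q(S\cap T)>0$ then forces $S=T$.
Let $q$ be $p$ conditioned on the window $\mathcal W$ of width $1$ from Lemma~\ref{lem:window}. Then
\begin{align*}
\aff(p,q)=\sqrt{p(\mathcal W)}\ge(8\sqrt n)^{-1/2},\qquad D(q\,\|\,p)=-\log p(\mathcal W)\le\tfrac12\log n+\log8 .
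\end{align*}
For (c), the uniform distribution $q$ has $D(p\,\|\,q)\le n\log2$.
For (d), condition $p$ on $|S|$ being within $\sqrt{n/\eta}$ of its mean.
By Lemma~\ref{lem:window} this moves $p$ by at most $\eta$, and the result is a mixture of at most $2\sqrt{n/\eta}+1$ distributions, each supported on a single size.

For the opposite bounds, let $g_\pi=\frac15(1+x_1+x_2+2x_1x_2)$.
This $\pi$ is SLC by Lemma~\ref{lem:local} and is not log-submodular.
Let $p$ be $\pi^{\otimes m}$ with $m=\lfloor n/2\rfloor$, padded if $n$ is odd.
Part (a) follows from \eqref{eq:power}.
Part (b) follows in turn, because $D(q\,\|\,p)\ge-2\log\aff(p,q)$ by Jensen's inequality.
If a mixture $q=\sum_{j=1}^kc_jq_j$ of log-submodular distributions is within distance $\eta$ of $p$, then
\begin{align*}
1-\eta\le\ov(p,q)\le\aff(p,q)\le\sum_j\sqrt{c_j}\,\aff(p,q_j)=O(\sqrt k\,n^{-1/4}),
\end{align*}
which proves (d).

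For (c) we use the standard mass transfer from the theory of the supermodular order (see \citealp{muller}).
Restrict a log-submodular distribution $q$ to the $2m$ original elements.
Let $\pi'$ be obtained from $\pi$ by taking mass $1/25$ from each of $\varnothing$ and $\{1,2\}$, and giving it to $\{1\}$ and $\{2\}$.
Then $\pi'$ is the product of the marginals of $\pi$, so the entropies satisfy $H(\pi')>H(\pi)$.
The function $\log q$ is submodular with values in $[-\infty,0]$, so changing the law of one block from $\pi$ to $\pi'$ cannot decrease its expectation.
After changing all blocks, Gibbs' inequality gives
\begin{align*}
\E_{\pi^{\otimes m}}\log q\le\E_{(\pi')^{\otimes m}}\log q\le-mH(\pi').
\end{align*}
Therefore $D(p\,\|\,q)\ge m\,(H(\pi')-H(\pi))=\Omega(n)$.
\end{proof}

\section{Illustration}
The factor $\sqrt{\log n}$ in Theorem~\ref{thm:main} comes from the quadratic exponent in \eqref{eq:point}, which the wells in \eqref{eq:block} attain up to a constant.
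A two-parameter family shows that this exponent is exact.
Split $V$ into two parts $V_1,V_2$, and for $\alpha,\beta>0$ let
\begin{align}
p(S)\propto\alpha^{\binom i2+\binom j2}\,\beta^{ij},\qquad i=|S\cap V_1|,\quad j=|S\cap V_2|.\label{eq:family}
\end{align}
If $S\setminus T\subseteq V_1$ and $T\setminus S\subseteq V_2$, then
\begin{align*}
p(S\cup T)\,p(S\cap T)=\beta^{|S\setminus T||T\setminus S|}\,p(S)\,p(T).
\end{align*}
Writing $\sigma_k$ for the sum of the coordinates of $x$ in $V_k\setminus R$, we also have
\begin{align*}
x^\top Q^Rx=\alpha|x|^2+(1-\alpha)(\sigma_1^2+\sigma_2^2)+2(1-\beta)\sigma_1\sigma_2 .
\end{align*}
By Lemma~\ref{lem:local}, $p$ is SLC whenever $|\beta-1|\le1-\alpha$; see Figure~\ref{fig:family}.
For pair interactions such as these, the criterion of Lemma~\ref{lem:local} is a discrete analogue of a positive definiteness condition of \citet{kondratiev}.

Letting $\alpha\to0$ with $\beta=2-\alpha$ shows that the factor in \eqref{eq:point} cannot be lowered for any pair $S,T$.
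(The analogous question for homogeneous polynomials in three variables is an instance of the minimization problem of \citet{bathija} and \citet{chen}.)

It follows that the least $K$ such that every SLC distribution $p$ on $n$ elements admits a log-submodular function $u$ with $p\le u\le Kp$ is exactly $2^{\lfloor n^2/4\rfloor/2}$.
Indeed, Lemma~\ref{lem:point} with $k=0$ and $k'=n$ provides such a $u$.
Conversely, any such $u$ forces $p(V)p(\varnothing)\le K^2p(V_1)p(V_2)$, which for \eqref{eq:family} with $|V_1|=\lfloor n/2\rfloor$ means $K^2\ge\beta^{\lfloor n^2/4\rfloor}$.

\begin{figure}[tb]
\centering
\begin{tikzpicture}[x=3.6cm,y=2.2cm]
\fill[blue!50,opacity=0.5] (0,0) rectangle (1,1);
\fill[orange!80,opacity=0.55] (0,0) -- (1,1) -- (0,2) -- cycle;
\draw[->] (0,0) -- (1.25,0) node[right] {$\alpha$};
\draw[->] (0,0) -- (0,2.25) node[above] {$\beta$};
\node[below left] at (0,0) {$0$};
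\node[below] at (1,0) {$1$};
\node[left] at (0,1) {$1$};
\node[left] at (0,2) {$2$};
\node at (0,2) {$\bullet$};
\end{tikzpicture}
\caption{The family \eqref{eq:family} is SLC in the orange triangle and log-submodular in the blue square, whatever the sizes of $V_1$ and $V_2$. The bound \eqref{eq:point} is approached at the marked corner.}
\label{fig:family}
\end{figure}

\begin{thebibliography}{11}

\bibitem[Bathija et~al.(2026)]{bathija}
A.~Bathija, P.~Rohatgi, and D.~Soskin.
Bounded ratios for Lorentzian polynomials.
arXiv:2609.05341, 2026.

\bibitem[Br\"and\'en and Huh(2020)]{branden}
P.~Br\"and\'en and J.~Huh.
Lorentzian polynomials.
\emph{Annals of Mathematics}, 192(3):821--891, 2020.

\bibitem[Chen et~al.(2026)]{chen}
D.~Chen, B.~Gan, I.~Liu, Z.~Wang, and C.~Wu.
Bounded ratios of Lorentzian polynomials I: The ternary theory and optimal bounding constants.
arXiv:2609.06145, 2026.

\bibitem[Gatmiry et~al.(2020)]{gatmiry}
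K.~Gatmiry, M.~Aliakbarpour, and S.~Jegelka.
Testing determinantal point processes.
arXiv:2008.03650, 2020.

\bibitem[Gotovos(2019)]{gotovos}
A.~Gotovos.
Strong log-concavity does not imply log-submodularity.
arXiv:1910.11544, 2019.

\bibitem[Gurvits(2009)]{gurvits}
L.~Gurvits.
On multivariate Newton-like inequalities.
In \emph{Advances in Combinatorial Mathematics}. Springer, 2009.

\bibitem[Hu and Xiao(2023)]{huxiao}
J.~Hu and J.~Xiao.
Intersection theoretic inequalities via Lorentzian polynomials.
arXiv:2304.04191, 2023.

\bibitem[Kondratiev et~al.(2013)]{kondratiev}
Y.~Kondratiev, T.~Kuna, and N.~Ohlerich.
Spectral gap for Glauber type dynamics for a special class of potentials.
\emph{Electronic Journal of Probability}, 18, 2013.

\bibitem[Lubell(1966)]{lubell}
D.~Lubell.
A short proof of Sperner's lemma.
\emph{Journal of Combinatorial Theory}, 1:299, 1966.

\bibitem[M\"uller and Stoyan(2002)]{muller}
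A.~M\"uller and D.~Stoyan.
\emph{Comparison Methods for Stochastic Models and Risks}.
Wiley, 2002.

\bibitem[Robinson et~al.(2019)]{robinson}
J.~Robinson, S.~Sra, and S.~Jegelka.
Flexible modeling of diversity with strongly log-concave distributions.
arXiv:1906.05413, 2019.

\end{thebibliography}

\end{document}
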